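# On a second order dissipative ODE with nonlinear damping and convex potential: a sharp condition on the size of the source term

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $A\ddot x+\gamma(t,x,\dot x)+\nabla\Phi(x)=h(t)$ in a Hilbert space $H$. Here $A$ is a positive self-adjoint isomorphism, $\Phi$ is convex and bounded below, $\gamma$ and $\nabla\Phi$ are Lipschitz in the state on bounded sets, and $h$ is integrable. For bounded velocities, the norm of $\gamma$ and its component along $\dot x$ are assumed comparable to $g(\|\dot x\|)$, where $g(s)/s$ is nondecreasing and doubling. Then all solutions minimize $\Phi$. Suppose also that $\Phi$ has a minimizer and that the scalar equation $\dot w+g(w)=\|h(t)\|$ has a positive integrable solution. If $\dim H<\infty$, all solutions have finite length and converge to minimizers, with no symmetry or monotonicity assumption on $\gamma$. If $\gamma$ is collinear with $A\dot x$, they converge weakly to minimizers in any dimension. The scalar condition is necessary for finite length, and in the collinear case for convergence, to hold for all such potentials and all sources with prescribed norm $\|h(t)\|$. In infinite dimension, a coercive non-symmetric linear damping can produce unbounded solutions although minimizers exist.

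**AMS classification numbers:** 34D05, 34G20, 37N40, 90C25.

**Keywords:** heavy ball with friction, nonlinear damping, source term, convex potential, finite length, weak convergence.

## 1 Introduction

In what follows $H\ne\{0\}$ is a real Hilbert space and $\Phi:H\to\mathbb R$ is a potential such that

$$(\mathcal H)\qquad \Phi\in C^1(H),\qquad \inf\Phi>-\infty,\qquad \nabla\Phi\text{ is Lipschitz on bounded sets.}$$

We are concerned with the large time behaviour of the solutions of

$$A\ddot x(t)+\gamma(t,x(t),\dot x(t))+\nabla\Phi(x(t))=h(t),\tag{1}$$

where $A$ is a positive self-adjoint isomorphism and

$$h\in L^1(0,+\infty;H).\tag{2}$$

For convex $\Phi$ and $\gamma=\gamma_0A\dot x$ with a constant $\gamma_0>0$, Haraux and Jendoubi [9, Theorems 3.1 and 3.3] extended the work of Alvarez [1] to sources satisfying (2). They showed that every solution minimizes $\Phi$, and converges weakly to a minimizer if there is one. Their general results allow a nonlinear damping with $\langle\gamma(y),y\rangle\ge c\|y\|^p$, but their results on the convex case do not.

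The source term was later studied for linear scalar dampings that vanish in time, under weighted integrability conditions on $h$ (cf. [11], [5], [4]). For the damping $a\dot x/t$ and $h=0$, convergence for all convex potentials with a minimizer holds exactly when $a\ge3$ (cf. [4], [10], [13]). Nonlinear dampings of gradient type were considered without a source by Wu and Xue [16] and by Attouch, Boţ and Csetnek [2]. The critical role of $p=3$ for unforced scalar equations goes back to Haraux [8].

We determine how large the source may be when the damping is nonlinear, of size $g(\|\dot x\|)$ in the sense of (5)–(7) below. The answer is expressed through the speed of a free particle pushed along a line, which solves

$$\dot w(t)+g(w(t))=\|h(t)\|.\tag{3}$$

Our condition is

$$(\mathcal C)\qquad\text{equation (3) has a positive solution in }L^1(0,+\infty).$$

Under $(\mathcal C)$, Theorem 3.3 of [9] remains true in two situations. In the first, $H$ is arbitrary and $\gamma$ is collinear with $A\dot x$. In the second, $H$ is finite dimensional and $\gamma$ may be anisotropic, non-monotone or partly gyroscopic. In this second situation the trajectories also have finite length. In both, $\gamma$ may depend on position and, measurably, on time.

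For $g(s)=s$, condition $(\mathcal C)$ reduces to (2). Thus the convex results of [9] are recovered, and in finite dimension they extend to the general equation (3) of [9] with $p=2$, with no further hypothesis. For $g(s)=s^{p-1}$ and $2<p<3$, condition $(\mathcal C)$ defines a smaller class of sources, which we describe explicitly.

Section 2 contains the hypotheses and the facts that do not use convexity. The main results are proved in Section 3, except for a geometric lemma established in Section 4. Section 5 shows in what sense $(\mathcal C)$ is necessary, and that collinearity cannot simply be omitted in infinite dimension.

## 2 General results

The following assumptions, together with $(\mathcal H)$ and (2), are in force in the whole paper:

$$A\in L(H),\qquad A^*=A,\qquad \inf_{\|y\|=1}\langle Ay,y\rangle>0;\tag{4}$$

$$\gamma(t,x,y)\text{ is measurable in }t\text{, and Lipschitz in }(x,y)\text{ on bounded subsets of }\mathbb R_+\times H\times H.\tag{5}$$

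We are given $g(s)=s\,\alpha(s)$, where $\alpha$ is continuous and nondecreasing on $\mathbb R_+$ and, for some $\kappa\ge2$,

$$0<\alpha(2s)\le\kappa\,\alpha(s)\qquad(s>0).\tag{6}$$

For each $R>0$ there are $c_R,\Lambda_R>0$ such that, for all $t$, $x$ and $\|y\|\le R$,

$$\langle\gamma(t,x,y),y\rangle\ge c_R\,g(\|y\|)\|y\|,\qquad \|\gamma(t,x,y)\|\le\Lambda_R\,g(\|y\|).\tag{7}$$

We call $\gamma$ *collinear* if $\gamma(t,x,y)$ is always a scalar multiple of $Ay$.

A map $\gamma(y)$ that is Lipschitz on bounded sets and satisfies $\langle\gamma(y),y\rangle\ge c\|y\|^2$ vanishes at $0$, so it satisfies (7) with $g(s)=s$. Another example is $\gamma=\|y\|^{p-2}\Gamma(t)y$ with $p\ge2$ and $g(s)=s^{p-1}$. Here $\Gamma(t)$ is any measurable, uniformly bounded and uniformly coercive family of operators, symmetric or not.

**Proposition 2.1.** *For all $(x_0,\dot x_0)\in H\times H$, equation (1) has a unique solution $x\in W^{2,1}_{loc}(\mathbb R_+;H)$ with these initial data. Moreover $\dot x$ is bounded, $g(\|\dot x\|)\|\dot x\|$ is integrable, and*

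$$E(t)=\tfrac12\|A^{1/2}\dot x(t)\|^2+\Phi(x(t))\tag{8}$$

*has a finite limit $E_\infty$.*

*Proof.* We argue as in [9, Theorem 2.1]. The maximal solution given by the Cauchy–Lipschitz theorem satisfies

$$\dot E=\langle h-\gamma(t,x,\dot x),\dot x\rangle.\tag{9}$$

Hence the derivative of $(1+2E-2\inf\Phi)^{1/2}$ is at most $\|A^{-1/2}h\|$. So $\dot x$ is bounded and the solution is global. Since $\langle h,\dot x\rangle\in L^1$ and $E$ is bounded below, the other assertions follow from (9) and (7). □

We turn to the scalar equation. With a nonnegative integrable right-hand side and a positive initial value, its solution is unique, global, positive and bounded. Set

$$D(s)=\int_0^s\frac{d\sigma}{\alpha(\sigma)}.$$

**Lemma 2.2.** *Let $0\le m\in L^1(\mathbb R_+)$, and let $w$ be a positive integrable solution of $\dot w+g(w)=m$. Then $w(t)\to0$, $D$ is finite, and*

$$D(w(0))+\int_0^\infty\frac m{\alpha(w)}=\int_0^\infty w,\qquad \int_0^\infty\Big|\frac d{dt}D(w)\Big|\le2\int_0^\infty w.\tag{10}$$

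*If $c>0$, $K\ge1$ and $0\le\tilde m\le Km$, then every positive solution of $\dot W+c\,g(W)=\tilde m$ is integrable. If also $W(0)=w(0)$, then $\int_0^\infty W\le\big(1+\frac{1+K}c\big)\int_0^\infty w$.*

*Proof.* As $w$ is bounded, $g(w)=O(w)$. So $\dot w\in L^1$ and $w\to0$. Integrating $\dot w/\alpha(w)=m/\alpha(w)-w$ gives the finiteness of $D$ and (10).

The function $Y=\max(w,W)$ satisfies, almost everywhere,

$$\frac d{dt}D(Y)\le\frac{Km}{\alpha(w)}-c\,W\,\mathbf 1_{\{W>w\}}.$$

Therefore $c\int_{\{W>w\}}W\le D(Y(0))+K\int_0^\infty w$, and the remaining assertions follow. □

In particular, $(\mathcal C)$ does not depend on $w(0)$ and is unchanged when $g$ or $h$ is multiplied by a positive constant.

**Proposition 2.3.** *Let $g(s)=s^{p-1}$. If $p=2$, then $(\mathcal C)$ holds for every $h$ satisfying (2). If $p\ge3$, it never holds. If $2<p<3$, it is equivalent to*

$$\int_1^\infty h^*(t)\,dt<\infty,\qquad\text{where}\quad h^*(t)=\inf_{0<\tau\le t}\Big(\tau^{-\frac1{p-2}}+\int_{t-\tau}^t\|h\|\Big).\tag{11}$$

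*Proof.* For $p=2$, integrate (3). For $p\ge3$, $D$ is infinite.

Let $\sigma=p-2\in(0,1)$, and let $w$ be a positive solution of (3). On $[t-\tau,t]$ the function $y(s)=w(s)-\int_{t-\tau}^s\|h\|$ satisfies $\dot y\le-(y^+)^{1+\sigma}$. Thus $y(t)\le(\sigma\tau)^{-1/\sigma}$, and $w\le Ch^*$.

Conversely, take $\tau=\min\{t,\,w(t)^{-\sigma}/(2\sigma)\}$. Since $(w^{-\sigma})'\le\sigma$, we have $w\le2^{1/\sigma}w(t)$ on $[t-\tau,t]$. Hence

$$\int_{t-\tau}^t\|h\|\le w(t)+\int_{t-\tau}^tw^{1+\sigma}\le Cw(t).$$

So $h^*(t)\le t^{-1/\sigma}+Cw(t)$, and $1/\sigma>1$. □

**Remark 2.4.** Let $2<p<3$. By (11), a source with $\|h(t)\|=(1+t)^{-\beta}$ satisfies $(\mathcal C)$ exactly when $\beta>p-1$. However, $(\mathcal C)$ imposes no rate of decay. It holds for $\|h\|=\sum_jm_j\mathbf 1_{[T_j,T_j+1]}$ whenever $\sum_j m_j^{3-p}<\infty$, for arbitrary $T_j\to\infty$. Indeed, the response to the $j$-th pulse alone has integral at most $m_j+D(m_j)$, and a sum of responses is a supersolution because $g$ is superadditive.

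**Normalization.** Let $x$ solve (1). Then $A^{1/2}x$ solves an equation of the same type, with the same energy and with data $\mathrm{Id}$, $A^{-1/2}\gamma$, $\Phi\circ A^{-1/2}$, $A^{-1/2}h$. By (6), $g(\|y\|)$ and $g(\|A^{1/2}y\|)$ are comparable. Use (7) with $R\ge\sup\|\dot x\|$ and multiply $g$ by a constant. When studying a given solution, we may therefore assume that

$$\ddot x+F+\nabla\Phi(x)=h,\qquad \langle F,\dot x\rangle\ge g(v)v,\qquad \|F\|\le\Lambda g(v),\tag{12}$$

where $v=\|\dot x\|$. We also write $m=\|h\|$. By Lemma 2.2 this reduction preserves $(\mathcal C)$, and for a given $w(0)$ it changes $\int_0^\infty w$ by at most a constant factor.

We shall often use the following inequalities, valid for every $\sigma>0$:

$$v\le\sigma+\frac{g(v)v}{g(\sigma)},\qquad v^2\le\sigma^2+\frac{g(v)v}{\alpha(\sigma)},\qquad g(v)\le g(\sigma)+\frac{g(v)v}\sigma.\tag{13}$$

## 3 The convex case

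We write $S=\operatorname{argmin}\Phi$. The minimizing property needs neither $(\mathcal C)$, nor collinearity, nor finite dimension.

**Theorem 3.1.** *Assume $(\mathcal H)$, (2) and (4)–(7), and let $\Phi$ be convex. Then every solution of (1) satisfies*

$$\lim_{t\to+\infty}\Phi(x(t))=\inf\Phi,\qquad\lim_{t\to+\infty}\|\dot x(t)\|=0.$$

*Proof.* We use (12). Let $I$ be a compact interval of length $\tau$, and put $L_I=\int_Iv$. Let $\chi$ be the symmetric tent function on $I$ that vanishes at the endpoints and has integral $1$. Then $\chi\le2/\tau$ and $|\dot\chi|\le4/\tau^2$. For $z\in H$, convexity and an integration by parts give

$$\int_I\chi\,(\Phi(x)-\Phi(z))\le\int_I\chi\,\langle h-F,x-z\rangle+\int_I\chi v^2+\int_I\dot\chi\,\langle\dot x,x-z\rangle.$$

Consequently, for all $t\in I$ and $z\in H$,

$$E(t)-\Phi(z)\le\operatorname*{osc}_IE+\frac3\tau\int_Iv^2+\big(\|x(t)-z\|+L_I\big)\Big(\frac2\tau\int_I\big(m+\Lambda g(v)\big)+\frac{4L_I}{\tau^2}\Big).\tag{14}$$

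Fix $t$, take $I=[t,t+\tau]$, and let $\tau\to\infty$. By (13) and Proposition 2.1, the averages of $v$, $v^2$ and $g(v)$ over $I$ tend to $0$. Since $g$ is increasing, Chebyshev's integral inequality gives $\frac{L_I}\tau\int_Ig(v)\le\int_Ig(v)v$. We obtain

$$E(t)-\Phi(z)\le\operatorname*{osc}_{[t,\infty)}E+2\Lambda\int_t^\infty g(v)v.$$

Letting $t\to\infty$ yields $E_\infty\le\inf\Phi$, which contains both conclusions. □

Our main result is the following.

**Theorem 3.2.** *In addition to the hypotheses of Theorem 3.1, assume $(\mathcal C)$ and one of the following:*

(a) *$\gamma$ is collinear;*

(b) *$\dim H<\infty$.*

*Then these properties are equivalent:*

i) *some solution of (1) is bounded;*

ii) *$S\ne\emptyset$;*

iii) *all solutions of (1) are bounded.*

*When they hold, every solution converges weakly to a point of $S$. In case (b), moreover,*

$$\int_0^\infty\|\dot x(t)\|\,dt\le C\Big(\operatorname{dist}(x_0,S)+\int_0^\infty w(t)\,dt\Big)<\infty.\tag{15}$$

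*Here $w$ is any positive solution of (3) with $w(0)^2\ge E(0)-\min\Phi$. The constant $C$ depends only on $\dim H$, $A$, $\kappa$, $c_R$ and $\Lambda_R$, where $R$ is a bound for $\|\dot x\|$.*

*Proof.* The argument has six steps.

**Step 1. Cluster points.** By Theorem 3.1 and weak lower semicontinuity, every weak sequential cluster point of a solution at infinity belongs to $S$. So i) implies ii). Clearly iii) implies i). From now on we assume ii), (12) and $\min\Phi=0$, and we fix $z\in S$.

**Step 2. The collinear case.** Here $F=a(t)\dot x$, where $a\ge0$ is bounded and $a\ge\alpha(v)$ wherever $v>0$. Let $W$ be a positive solution of $\dot W+\frac12g(W)=m$. By Lemma 2.2, both $W$ and $m/\alpha(W)$ are integrable.

Put $q=\sqrt{2E}\ge v$ and $P=\{t:\ v(t)>q(t)/3\}$. Since $|\dot E|\le aq^2+mq$, the function $q$ is locally absolutely continuous. By (9), almost everywhere,

$$-aq-m\le\dot q\le m-\tfrac13\,g(q/3)\,\mathbf 1_P.\tag{16}$$

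For $Y=\max(q/3,W)$ it follows that

$$\frac d{dt}D(Y)\le\frac m{\alpha(W)}-\frac q{27}\,\mathbf 1_{P\cap\{q>3W\}}.$$

Hence $\omega:=4q\mathbf 1_P+2W$ is integrable.

Fix $T>0$ and a number $R_1$ with $R_1\ge\max_{[0,T]}\|x-z\|$ and $R_1\ge\int_0^\infty W$. Define $b\ge0$ on $[0,T]$ by

$$\dot b=(a+\eta)\,b-1,\qquad b(T)=0,\qquad\text{where}\quad\eta=\frac q{R_1}+\alpha(W)\,\mathbf 1_{\{v<W\}}.$$

With $\eta=0$ this is the multiplier equation used for time-dependent viscosity (cf. [3]). The two terms of $\eta$ provide two additional bounds.

First, $a+\eta\ge\alpha(W)$, so $(bW)'\ge b\,(m+\frac12g(W))-W$. Therefore

$$\int_s^Tb\,\big(m+\tfrac12g(W)\big)\le\int_s^TW\le R_1\qquad(0\le s\le T).\tag{17}$$

Secondly, (16) gives $(bq)'\ge q\,(bq/R_1-1)-bm$. Thus $(bq)'\ge-bm$ wherever $bq>R_1$. Since $b(T)=0$, (17) implies $bq\le2R_1$ on $[0,T]$.

As in [1], let $\varphi=\frac12\|x-z\|^2$. By convexity, $\ddot\varphi+a\dot\varphi\le\frac32v^2-\frac12q^2+R_1m$. Also $\eta\dot\varphi\le qv+R_1g(W)$. Hence

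$$(\varphi+b\dot\varphi)'=b\big(\ddot\varphi+(a+\eta)\dot\varphi\big)\le b\Big(\frac32v^2+qv-\frac12q^2\Big)+R_1b\,\big(m+g(W)\big).$$

The first term on the right is nonpositive outside $P$. On $P$ it is at most $2bq^2\le4R_1q$. Using (17), we find

$$\varphi(T)\le\varphi(s)+b(s)\dot\varphi(s)+R_1\int_s^\infty\omega\qquad(0\le s\le T).\tag{18}$$

If $x$ were unbounded, we could choose $T$ so that $R_1=\|x(T)-z\|$ is admissible and arbitrarily large. Then (18) with $s=0$ would give

$$\tfrac12R_1^2\le\varphi(0)+2R_1\|x_0-z\|+R_1\|\omega\|_{L^1},$$

which is false for large $R_1$. So $x$ is bounded, and one $R_1$ serves for all $T$.

Suppose now that $\liminf\varphi<l_1<l_2<\limsup\varphi$. There are arbitrarily large $s<T$ with $\varphi(s)=l_1$, $\dot\varphi(s)\le0$ and $\varphi(T)=l_2$. This contradicts (18). Thus $\|x(t)-z\|$ has a limit for each $z\in S$. Step 1 and Opial's lemma [14] give weak convergence to a point of $S$, which settles case (a).

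**Step 3. An auxiliary speed.** In the remaining steps $H=\mathbb R^n$, and it suffices to prove (15). Let $u(t)$ be the least $s\ge0$ such that

$$E(t)\le\Phi(y)+s^2+g(s)\,\|x(t)-y\|\qquad\text{for all }y\in H.\tag{19}$$

Then (19) holds for every $s\ge u(t)$, and $\frac12v^2\le u^2\le E$. In particular $u(t)\to0$. By the triangle inequality and the monotonicity of $g$, for all $t,t'\ge0$,

$$u(t)\le s\quad\Longrightarrow\quad u(t')^2\le s^2+\big(g(s)\|x(t')-x(t)\|+E(t')-E(t)\big)^+.\tag{20}$$

As $u$ is bounded, (20) shows that $u$ is continuous.

**Lemma 3.3.** *There is $\varepsilon\in(0,1)$, depending only on $\Lambda$ and $\kappa$, with the following property. If $s>0$ and $I$ is a compact interval of length $1/\alpha(s)$ such that*

$$\int_Ig(v)v\le\varepsilon s^2,\qquad\int_Imv\le\varepsilon s^2,\qquad\int_Im\le\varepsilon s,$$

*then $u\le s/4$ on $I$.*

*Proof.* Let $\tau=1/\alpha(s)=s/g(s)$. For an integer $j\ge1$, put $\theta=2^{-j}$ and $\varepsilon=\theta(2\kappa)^{-j}$. By (6), $(2\kappa)^{-j}g(s)\le g(\theta s)\le\theta g(s)$. So (13) with $\sigma=\theta s$ gives

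$$L_I\le2\theta s\tau,\qquad\frac1\tau\int_Iv^2\le2\theta s^2,\qquad\frac1\tau\int_Ig(v)\le2\theta g(s).$$

Also $\frac1\tau\int_Im\le\theta g(s)$, and $\operatorname{osc}_IE\le(1+\Lambda)\theta s^2$ by (9). Now (14) yields

$$E(t)-\Phi(y)\le C_\Lambda\,\theta\,\big(s^2+g(s)\|x(t)-y\|\big)\qquad(t\in I,\ y\in H),$$

where $C_\Lambda$ depends only on $\Lambda$. Choose $j$ so that $C_\Lambda\theta\le(2\kappa)^{-2}$. The right-hand side is then at most $(s/4)^2+g(s/4)\|x(t)-y\|$. □

We also need a geometric fact, proved in Section 4. The sets in it need not decrease with the index. This matters because the source can raise the energy.

**Lemma 3.4.** *For $n\ge1$ and $\lambda\in(0,1]$ there is $M=M(n,\lambda)\ge1$ with the following property. Let $C_0,\dots,C_N$ be closed convex subsets of $\mathbb R^n$, any two of which are comparable for inclusion. Let $x_i\in C_i$, $z\in\bigcap_iC_i$ and $\ell_i\ge\|x_{i+1}-x_i\|$. Let $B$ be the sum of those $\ell_i$ for which $\operatorname{dist}(x_i,C_{i+1})<\lambda\ell_i$. Then*

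$$\sum_{i<N}\ell_i\le M\,\big(\|x_0-z\|+B\big).$$

**Step 4. Subdivision of time and decrease of the energy.** We choose constants in the following order. Let $\varepsilon$ be given by Lemma 3.3, $\lambda=\varepsilon/8$, and $M=M(n,\lambda)$. Take an integer $i_0$ with

$$\Theta:=2^{i_0}\ge16\kappa M/\lambda,$$

and put $K=4\Theta\big(\Theta+(2\kappa)^{i_0}\big)/\varepsilon$.

Let $W$ solve $\dot W+g(W)=Km$ with $W(0)=w(0)\ge u(0)$. Let $\mu$ be the measure on $\mathbb R_+$ with density $W+|\frac d{dt}D(W)|$. By Lemma 2.2,

$$\mu(\mathbb R_+)\le3\int_0^\infty W,\qquad D(W(0))\le\int_0^\infty W\le(2+K)\int_0^\infty w.\tag{21}$$

The function $U=\max(u,W)$ is continuous and positive, and it tends to $0$. Put $t_0=0$ and $s_k=U(t_k)$. Let $t_{k+1}$ be the first time after $t_k$ at which $U$ equals $s_k/2$ or $\Theta s_k$. These times are finite and tend to infinity. Set

$$J_k=[t_k,t_{k+1}],\qquad\ell_k=\int_{J_k}v,\qquad\mu_k=\mu(J_k),\qquad r_k=\frac{s_k}{\alpha(s_k)}=\frac{s_k^2}{g(s_k)}.$$

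We claim that

$$E(t_k)-E(t_{k+1})\ge g(s_k)\,\big(2\lambda\ell_k-3\mu_k-r_k\big).\tag{22}$$

Write $s=s_k$, $\tau=1/\alpha(s)$ and $Q=\int_{J_k}g(v)v$. On $J_k$ we have $W\le\Theta s$ and $v\le2\Theta s$. If $I\subset J_k$ is an interval of length at most $\tau$, the equation for $W$ gives

$$K\int_Im\le\Theta s+\tau g(\Theta s)\le\big(\Theta+(2\kappa)^{i_0}\big)s.$$

By the choice of $K$,

$$\int_Im\le\frac{\varepsilon s}{4\Theta},\qquad\int_Imv\le\frac{\varepsilon s^2}2.\tag{23}$$

Cut $J_k$ into intervals of length $\tau$ and a shorter remainder. The intervals $I$ of length $\tau$ are of two kinds.

- Suppose $W\ge s/2$ somewhere on $I$. Then either $W\ge s/4$ on all of $I$, or $W$ crosses $[s/4,s/2]$ and $D(W)$ varies by at least $s/(4\alpha(s))$. In both cases $\mu(I)\ge r_k/4$.
- Otherwise $u\ge s/2$ on $I$, because $U\ge s/2$. Then (23) and Lemma 3.3 give $\int_Ig(v)v>\varepsilon s^2$.

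So the number $N_k$ of pieces, remainder included, satisfies

$$N_k\le1+\frac{4\mu_k}{r_k}+\frac Q{\varepsilon s^2}.$$

By (9), (12) and (23),

$$E(t_k)-E(t_{k+1})\ge Q-N_k\frac{\varepsilon s^2}2\ge\frac Q2-g(s)\Big(2\mu_k+\frac{r_k}2\Big).$$

By (13) with $\sigma=s$,

$$\ell_k\le N_kr_k+\frac Q{g(s)}\le r_k+4\mu_k+\frac{2Q}{\varepsilon g(s)}.$$

Eliminating $Q$ between the last two inequalities proves (22).

**Step 5. Summation of the errors $r_k$.** Put $d_k=D(s_{k+1})-D(s_k)$. If $s_{k+1}=s_k/2$, then $d_k\le-r_k/2$. If $s_{k+1}=\Theta s_k$, then $r_k/\kappa\le d_k\le\Theta r_k$. In both cases $r_k\le\kappa|d_k|$.

When $s_{k+1}=\Theta s_k$ there are two possibilities.

- If $W(t_{k+1})=\Theta s_k$, then $d_k\le D(W(t_{k+1}))-D(W(t_k))\le\mu_k$.
- If $u(t_{k+1})=\Theta s_k$, then (20) and (22) give $\Theta^2s_k^2\le s_k^2+g(s_k)(\ell_k+3\mu_k+r_k)$. This reads $(\Theta^2-2)r_k\le\ell_k+3\mu_k$, so $d_k\le\Theta r_k\le2(\ell_k+3\mu_k)/\Theta$.

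Therefore $d_k^+\le3\mu_k+2\ell_k/\Theta$ for all $k$. Put $L_N=\sum_{k<N}\ell_k$. Since $\sum_{k<N}|d_k|\le D(s_0)+2\sum_{k<N}d_k^+$ and $s_0=W(0)$, we obtain

$$\sum_{k<N}r_k\le\kappa\Big(D(W(0))+6\mu(\mathbb R_+)+\frac4\Theta L_N\Big).\tag{24}$$

**Step 6. Conclusion in case (b).** The closed convex sets $C_k=\{\Phi\le E(t_k)\}$ are pairwise comparable, and $C_k$ contains $x(t_k)$ and $z$. Apply (19) with $t=t_k$, $s=s_k$ and $y\in C_{k+1}$. Together with (22) this gives

$$\operatorname{dist}(x(t_k),C_{k+1})\ge2\lambda\ell_k-3\mu_k-2r_k.$$

So this distance can be smaller than $\lambda\ell_k$ only if $\lambda\ell_k\le3\mu_k+2r_k$. Lemma 3.4, (24) and (21) now yield

$$L_N\le M\|x_0-z\|+\frac{47\kappa M}\lambda\int_0^\infty W+\frac{8\kappa M}{\lambda\Theta}L_N.$$

The last coefficient is at most $1/2$. Let $N\to\infty$, take for $z$ the point of $S$ nearest to $x_0$, and use (21). This proves (15). Hence $x$ is bounded and convergent, and its limit lies in $S$ by Step 1. □

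## 4 Proof of the geometric lemma

Lemma 3.4 is related to the length estimates for self-contracted curves in [12], [6], [15] and [7]. From [12], [6] and [7] we borrow the idea of measuring length by the decrease of widths, and of using a finite net of directions. The notation of this section is independent of Section 3.

A *$\lambda$-chain* consists of pairwise comparable bounded sets $C_0,\dots,C_N\subset\mathbb R^n$, points $x_i\in C_i$, and numbers $\ell_i\ge\|x_{i+1}-x_i\|$. Each step $i\to i+1$ is declared *good* or *bad*. A good step carries a *normal* $\nu_i$, with $\|\nu_i\|\le1$, such that

$$\langle\nu_i,x_i-y\rangle\ge\lambda\ell_i\qquad\text{for all }y\in C_{i+1}.$$

Let $L$ be the sum of all the $\ell_i$, let $B$ be their sum over the bad steps, and let $C_*$ be the smallest of the sets $C_i$. A *subchain* is formed by consecutive indices.

For a subset $K$ of the closed unit ball, put

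$$\rho_K(x,C)=\sup_{\nu\in K}\ \inf_{y\in C}\ \langle\nu,x-y\rangle.$$

For nonempty $K$ this is $1$-Lipschitz in $x$. It is nondecreasing in $K$, nonincreasing in $C$, and nonpositive when $x\in C$. For chains whose normals lie in $K$, we consider the estimate

$$L\le M(\rho+B),\qquad\text{where }\rho=\rho_K(x_0,C_*)^+.\tag{$E_M$}$$

A single step satisfies $(E_{1/\lambda})$. If two adjacent subchains satisfy $(E_M)$, their union satisfies $(E_{M^2+2M})$. Indeed, with $\rho$ referring to the union, their lengths obey $L'\le M(\rho+B')$ and $L''\le M(\rho+L'+B'')$.

**Lemma 4.1.** *Consider a $\lambda$-chain with normals in $K$, some of whose subchains are called simple. Assume that subchains without steps are simple, that subchains of simple ones are simple, and that simple subchains satisfy $(E_M)$.*

*Then there are points $y_0=x_0,y_1,\dots,y_q$ of the chain $(q\ge0)$ with their sets $G_0,\dots,G_q$, non-simple subchains $\mathcal B_1,\dots,\mathcal B_q$, and numbers $L_k\ge\|y_k-y_{k-1}\|$ and $B_k\ge0$, such that*

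$$L_k\le M'\big(\rho_K(y_{k-1},G_k)^++B_k\big),\tag{25}$$

$$\langle\nu,y_{k-1}-y\rangle\ge-L_k\quad\text{for all }y\in G_k\text{ and all normals }\nu\text{ of }\mathcal B_k,\tag{26}$$

$$\sum_kB_k\le2B,\qquad L\le M'(\rho+B+\Sigma),\qquad\text{where }\Sigma=\sum_kL_k.\tag{27}$$

*The constant $M'\ge1$ depends only on $M$ and $\lambda$.*

*Proof.* Put $n_0=0$. As long as possible, let $n_k$ be the first index such that $\mathcal B_k=[n_{k-1},n_k]$ is not simple. The remaining subchain $[n_q,N]$ is simple.

Put $i_0=0$, and let $i_k\in[n_{k-1},n_k]$ be an index of the smallest set of $\mathcal B_k$. Set $y_k=x_{i_k}$ and $G_k=C_{i_k}$. Let $L_k$ and $B_k$ be the total length and the bad length of $[i_{k-1},n_k]$.

This last subchain is made of at most two simple subchains and two single steps, so it satisfies $(E_{M'})$ for a suitable $M'\ge M+1$. Its smallest set is $G_{k-1}$ or $G_k$, and $\rho_K(y_{k-1},G_{k-1})\le0$. This gives (25).

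If $i\to i+1$ is a good step of $\mathcal B_k$, then $G_k\subset C_{i+1}$ and $\|x_i-y_{k-1}\|\le L_k$. This gives (26).

Finally, each step lies in at most two of the subchains $[i_{k-1},n_k]$. The length of $[0,n_q]$ is at most $\Sigma$, and that of $[n_q,N]$ is at most $M(\rho+\Sigma+B)$. This gives (27). □

**Lemma 4.2.** *For every integer $J\ge0$ and every $\lambda\in(0,1]$ there are $\delta>0$ and $M\ge1$ with the following property. If $K$ is a union of at most $J$ subsets of the unit ball, each of diameter at most $\delta$, then every $\lambda$-chain with normals in $K$ satisfies $(E_M)$.*

*Proof.* We use induction on $J$. For $J=0$ we have $L=B$.

Let $K=K_1\cup\dots\cup K_J$ with all $K_j$ nonempty, and let $\delta$ be at most the value obtained for $J-1$. Call a subchain simple if, for some $j$, none of its normals lies in $K_j$. By the induction hypothesis Lemma 4.1 applies, with $M'$ independent of $\delta$. By (27) we may assume $q\ge1$, and it suffices to bound $\Sigma$.

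Write $\rho_j=\rho_{K_j}$. By (26), $\rho_j(y_{k-1},G_k)\ge-L_k$ for all $j$ and $k$. For $k\ge2$ put

$$\Delta_k=\sum_{j=1}^J\big[\rho_j(y_{k-1},G_k)-\rho_j(y_{k-1},G_{k-1})\big].$$

If $G_k\subset G_{k-1}$, all the brackets are nonnegative, and (25) gives $\Delta_k\ge\rho_K(y_{k-1},G_k)^+\ge L_k/M'-B_k$. If $G_k\supset G_{k-1}$, then (25) gives $L_k\le M'B_k$, and $\Delta_k\ge-JL_k$. In both cases

$$\Delta_k\ge L_k/M'-(1+JM')B_k.\tag{28}$$

Choose $\xi_j\in K_j$. The function $\phi_j(y,G)=\rho_j(y,G)-\langle\xi_j,y\rangle$ is $\delta$-Lipschitz in $y$, and it may replace $\rho_j$ in the definition of $\Delta_k$. Changing $\phi_j(y_{k-1},G_k)$ into $\phi_j(y_k,G_k)$ makes the sum telescope, so

$$\begin{aligned}\sum_{k=2}^q\Delta_k&\le\sum_j\big[\phi_j(y_q,G_q)-\phi_j(y_1,G_1)+\delta\Sigma\big]\\&\le\sum_j\big[\rho_j(y_1,G_q)-\rho_j(y_1,G_1)+2\delta\Sigma\big]\le J\,(\rho+3L_1+2\delta\Sigma).\end{aligned}$$

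In the last inequality we used $\rho_j(y_1,G_q)\le\rho+L_1$ and $\rho_j(y_1,G_1)\ge-2L_1$.

By (25), $L_1\le M'(\rho+B_1)$. If $\delta\le1/(4JM')$, comparison with (28) therefore bounds $\Sigma$ by a constant times $\rho+B$. □

**Lemma 4.3.** *For $0\le d\le n$ and $\lambda\in(0,1]$ there are $\delta>0$ and $M\ge1$ with the following property. Let $K$ be a convex subset of the unit ball, all of whose points are within distance $\delta$ of an affine subspace $V$ of dimension $d$. Then every $\lambda$-chain with normals in $K$ satisfies $(E_M)$.*

*Proof.* The case $d=0$ follows from Lemma 4.2 with $J=1$.

Let $d\ge1$, let $\delta'$ be the value obtained for $d-1$, and take $\delta\le\delta'/2$. Call a subchain simple if its normals are within $\delta'$ of some affine subspace of dimension $d-1$. The induction hypothesis applies to the convex hull of these normals, which is contained in $K$. So Lemma 4.1 applies, with $M'$ independent of $\delta$.

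Let $\pi$ be the orthogonal projection onto $V$, and let $Z_k$ be the convex hull of the normals of $\mathcal B_k$. Since $\mathcal B_k$ is not simple, $\pi Z_k$ has width greater than $\delta'$ in every direction of $V$. By John's ellipsoid theorem it contains a closed ball of $V$ of radius $r=\delta'/(2d)$.

Put $\theta=1/(12M')$. The image of the unit ball under $\pi$ is a ball of $V$ of radius $1$. Choose a $\theta r$-net $\xi_1,\dots,\xi_J$ in it, with $J$ depending only on $d$ and $\theta r$. Set $K_j=\{\nu\in K:\ \pi\nu=\xi_j\}$. These sets have diameter at most $2\delta$.

We now turn $(y_k,G_k,L_k)$ into a $\theta$-chain with normals in $\bigcup_jK_j$. Declare the step from $y_{k-1}$ to $y_k$ bad if $L_k\le2M'B_k$. The total bad length is then at most $4M'B$.

For any other step, (25) provides $\nu^*\in K$ with $\langle\nu^*,y_{k-1}-y\rangle\ge L_k/(3M')$ for all $y\in G_k$. By (26), every $\nu$ in the set $(1-\theta)\nu^*+\theta Z_k\subset K$ satisfies

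$$\langle\nu,y_{k-1}-y\rangle\ge\Big(\frac{1-\theta}{3M'}-\theta\Big)L_k\ge\theta L_k\qquad(y\in G_k).$$

The projection of this set contains a closed ball of $V$ of radius $\theta r$, and hence some $\xi_j$. So the normal of the step can be chosen in $K_j$.

If $\delta$ is small enough in terms of $J$ and $\theta$, Lemma 4.2 gives $\Sigma\le M''(\rho+4M'B)$. We conclude by (27). □

*Proof of Lemma 3.4.* Declare a step good when $\operatorname{dist}(x_i,C_{i+1})\ge\lambda\ell_i$. As its normal take the unit vector pointing to $x_i$ from the projection of $x_i$ onto $C_{i+1}$, or $0$ if $x_i\in C_{i+1}$. Intersect all the sets with a ball containing $z$ and the points $x_i$. This produces a $\lambda$-chain. Apply Lemma 4.3 with $d=n$ and $K$ the unit ball, and note that $\rho\le\|x_0-z\|$. □

## 5 Optimality of the hypotheses

Condition $(\mathcal C)$ involves only $\|h\|$. Among conditions of this kind it is the weakest possible, for each damping separately, in the following sense.

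**Theorem 5.1.** *Assume (4)–(7). Let $0\le m\in L^1(\mathbb R_+)$ be such that $\dot w+g(w)=m$ has no positive integrable solution. Take $\Phi=0$ and any initial data with $\dot x_0\ne0$. Then there is a source with $\|h(t)\|=m(t)$ for which the solution of (1) has infinite length. If $\gamma$ is collinear, this solution satisfies $\|x(t)\|\to\infty$.*

*Proof.* As long as $\dot x\ne0$, solve

$$A\ddot x+\gamma(t,x,\dot x)=m(t)\frac{A\dot x}{\|A\dot x\|},$$

and define $h(t)$ to be the right-hand side. Put $v=\|A^{1/2}\dot x\|$.

By (9), $\dot v\le c_0m$, so $v$ is bounded. Then (6) and (7) give $\dot v\ge c_1m-c_2g(v)$ with $c_1,c_2>0$. By comparison $v\ge W>0$, where $\dot W+c_2g(W)=c_1m$ and $W(0)=v(0)$. In particular the solution is global.

If $W$ were integrable, Lemma 2.2 applied with $c_2g$ and $c_1m$ would contradict the assumption on $m$. Hence $\int_0^\infty v=\infty$.

In the collinear case $\ddot x$ is a locally integrable scalar multiple of $\dot x$. So $\dot x$ keeps its direction, and $\|x(t)\|\to\infty$. □

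The last result shows that Theorem 3.2 becomes false if both (a) and (b) are dropped, even for $g(s)=s$ and $h=0$.

**Theorem 5.2.** *In $H=\ell^2$ there are a bounded coercive linear operator $\Gamma$ and a convex function $\Phi$, with Lipschitz gradient and $S\neq\emptyset$, such that*

$$\ddot x+\Gamma\dot x+\nabla\Phi(x)=0$$

*has an unbounded solution.*

*Proof.* For $y=(y_k)_{k\ge1}$ put $(\mathcal Ty)_k=y_k+2y_{k+1}-2y_{k-1}$, with $y_0=0$. Then $\langle\mathcal Ty,y\rangle=\|y\|^2$ and $\|\mathcal T\|\le5$. So $\Gamma=\mathcal T^{-1}$ is bounded, and $\langle\Gamma y,y\rangle=\|\Gamma y\|^2\ge\|y\|^2/25$.

Let $\psi(s)=\int_0^s\min(\sigma^+,1)\,d\sigma$ and

$$\Phi(x)=\sum_{k\ge1}\varepsilon_k\psi(x_k),$$

where the numbers $\varepsilon_k\in(0,2^{-k}]$ are chosen below. This function is convex, has a Lipschitz gradient, and is minimal at $0$.

Take $x(0)=e_1$ and $\dot x(0)=0$, and put $P(t)=\int_0^t\nabla\Phi(x)$. Each coordinate $P_k$ is nondecreasing. Integrating the equation gives $\mathcal TP=e_1-x-\mathcal T\dot x$, that is,

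$$P_k=2P_{k-1}+\delta_{k1}-\zeta_k,\qquad\text{where }\zeta_k=x_k+(\mathcal T\dot x)_k+2P_{k+1}.\tag{29}$$

We choose the $\varepsilon_k$, and times $T_1<T_2<\cdots$, so that $\zeta_k(T_k)<1/4$ for all $k$. This is done by successive small perturbations, a device also used in [13].

Suppose $\varepsilon_1,\dots,\varepsilon_k$ are fixed, and consider the potential made of the first $k$ terms. Its solution has $P_{k+1}=0$. By Theorem 3.1 it also satisfies $\dot x\to0$ and $\limsup x_k\le0$. So $\zeta_k(T_k)<1/8$ for this solution at some $T_k>T_{k-1}$, where $T_0=0$.

The remaining terms change the gradient by at most $\sum_{j>k}\varepsilon_j$ in the uniform norm. By Gronwall's lemma there is $\eta_k\in(0,1]$ such that $\zeta_k(T_k)<1/4$ for the full potential whenever $\sum_{j>k}\varepsilon_j\le\eta_k$. It suffices to take $\varepsilon_1=1/2$ and $\varepsilon_j=2^{-j}\min_{k<j}\eta_k$ for $j\ge2$.

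Now (29) gives $P_1(T_1)\ge3/4$ and $P_k(T_k)\ge2P_{k-1}(T_{k-1})-1/4$. Hence $P_k(T_k)\ge2^{k-2}$. Since $\dot x$ is bounded and $\mathcal T$ is an isomorphism, $x=e_1-\mathcal T(\dot x+P)$ is unbounded. □
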